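# Beating the Optimal Constant Stepsize in Gradient Descent: The Price in Stepsize Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the stepsize of gradient descent must move to beat the rate $\rho^*=(\kappa-1)/(\kappa+1)$ of the optimal constant stepsize $\alpha^*$, for a fixed condition number $\kappa>1$. Movement is measured by total variation, in units of $\alpha^*$. On smooth strongly convex functions, we prove that a deterministic adaptive rule with small mean variation $v$ per iteration improves the worst-case exponent $\ln\rho^*$ by at most $O(v\ln(1/v))$. A rule that knows the curvature bounds and the optimal value attains this order. For predetermined schedules the optimal order is $v$. For stepsizes in a window around $\alpha^*$, we obtain constants that are sharp as the window shrinks. The improvement is $\kappa\ln\kappa/(2\kappa^2-2)$ per unit of variation, up to an exponentially small term. On quadratics, by contrast, the threshold for beating $\rho^*$ is a total variation of only $2\rho^*\ln k$ in $k$ steps.

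**Keywords:** Adaptive stepsize, gradient descent, convergence rate, lower bounds, total variation.

## 1. Introduction

Gradient descent is a basic tool in control and learning, and its speed depends on a single design choice, the stepsize. For an $L$-smooth and $\mu$-strongly convex cost, the best constant stepsize is $\alpha^*=2/(L+\mu)$. Its rate is $\rho^*=(\kappa-1)/(\kappa+1)$, where $\kappa=L/\mu$. A stepsize rule can either try to settle at this value or keep moving in the hope of doing better.

The first approach has been studied for quadratic costs. Dai and Yang (2006) gave a stepsize that converges to $\alpha^*$. Wang et al. (2026) obtained the same limit from past gradients alone, with a rule named AdOGD that uses the running minimum and maximum of local curvature estimates. In their experiments, oscillating rules such as that of Malitsky and Mishchenko (2020) are much faster than AdOGD on one problem and no faster on another. They suggest that perpetual oscillation may not always be the best way to gain speed, and they propose extending their approach to convex costs.

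The second approach goes back to the Chebyshev stepsizes of Young (1953) for quadratics. Altschuler (2018) showed that two alternating stepsizes beat $\rho^*$ in the worst case over smooth strongly convex functions. The silver schedule of Altschuler and Parrilo (2025) improves the order of dependence on $\kappa$. Among predetermined schedules, its order was shown to be nearly optimal by Liu and Ye (2026) and optimal by Jeong and Hong (2026). Divilkovskiy (2026) improved it by using feedback.

These works leave open what lies between a stepsize that settles and one that moves freely. We answer this question for fixed $\kappa$ and deterministic rules, in terms of the total variation of the stepsize. To our knowledge, this trade-off has not been determined before.

- On quadratics, stepsizes near $\alpha^*$ need a total variation of about $2\rho^*\ln k$ to beat $\rho^*$, and this amount suffices (Theorem 5).
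- On smooth strongly convex functions, stepsizes near $\alpha^*$ improve the exponent by at most about $\kappa\ln\kappa/(2\kappa^2-2)$ times their mean variation, plus an exponentially small term. A two-valued schedule attains this constant in the limit (Theorem 7).
- With arbitrary positive stepsizes and mean variation $v\to0$, the best improvement is $\Theta(v)$ for predetermined schedules. It is $\Theta(v\ln(1/v))$ for adaptive rules that may use $\mu$, $L$ and the optimal value (Theorem 11).

In particular, no deterministic rule with vanishing stepsize increments beats the rate pursued by AdOGD in the worst case over smooth strongly convex functions.

*Organization:* Section 2 defines the trade-off. Section 3 develops the tools, and Section 4 proves the bounds. Section 5 gives an explicit example, and Section 6 concludes.

*Notation:* $\mathcal F_{\mu,L}$ is the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$, for any $n$, with $0<\mu<L$. The Euclidean norm is $\|\cdot\|$, and the maximum norm is $|\cdot|$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $\kappa$. In computations we write $\rho$ for $\rho^*$.

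## 2. Problem Statement

We minimize $f\in\mathcal F_{\mu,L}$, with minimizer $x^*$ and optimal value $f^*$, by

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k),\qquad e_k:=x_k-x^*.$$

A *rule* chooses $\alpha_k>0$ deterministically from $\mu$, $L$, $f^*$ and the history $(x_j,f(x_j),\nabla f(x_j))_{j\le k}$. Parameter-free rules are a special case. A *schedule* is a rule that depends only on $\mu$, $L$ and $k$. The relative deviation and the total variation of the stepsize are

$$\delta_k:=\frac{\alpha_k}{\alpha^*}-1,\qquad V_k:=\sum_{j=1}^{k-1}|\delta_j-\delta_{j-1}|.$$

Following Wang et al. (2026), we measure speed by the Lyapunov rate $\limsup_k\|e_k\|^{1/k}$. We also need its worst-case version.

**Definition 1.** For a given rule, let $R_k$ be the supremum of $\|e_k\|/\|e_0\|$ over $f\in\mathcal F_{\mu,L}$ and $x_0\ne x^*$. The *gain* and the *mean variation* of the rule are

$$\Gamma:=\ln\rho^*-\limsup_{k\to\infty}\frac{\ln R_k}{k},\qquad v:=\sup_{f,x_0}\ \limsup_{k\to\infty}\frac{V_k}{k}.$$

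Thus the worst-case rate is $\rho^*e^{-\Gamma}$, and the constant stepsize $\alpha^*$ has $\Gamma=v=0$.

AdOGD uses $\alpha_k=2/(\hat\mu_k+\hat L_k)$, where $\hat\mu_k$ and $\hat L_k$ are the running minimum and maximum of $\|\nabla f(x_k)-\nabla f(x_{k-1})\|/\|x_k-x_{k-1}\|$. Both sequences are monotone and lie in $[\mu,L]$, so $V_k$ is bounded and $v=0$. More generally, $v=0$ whenever $\alpha_{k+1}-\alpha_k\to0$ on every run. Our goal is to find the largest $\Gamma$ compatible with a small $v$.

## 3. Preliminaries

On a quadratic, one step multiplies the modes of curvature $\mu$ and $L$ by $A_k$ and $-B_k$, where

$$A_k:=1-\alpha_k\mu=\rho-(1-\rho)\delta_k,\qquad B_k:=\alpha_kL-1=\rho+(1+\rho)\delta_k.$$

Set

$$\theta:=\frac{1+\rho}{2}=\frac{\kappa}{\kappa+1},\qquad \chi:=\frac{\theta(1-\theta)}{\rho}=\frac{\kappa}{\kappa^2-1}.$$

Then $\theta A_k+(1-\theta)B_k=\rho$. For $\delta$ near zero, define

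$$\ell(\delta):=\ln\frac BA,\qquad D(\delta):=\ln\frac{\rho}{A^\theta B^{1-\theta}},\qquad \Phi(\delta):=\frac{D(\delta)}{\ell(\delta)}.$$

Here $\ell$ is the imbalance that a step creates between the two modes, and $D$ is the progress it makes beyond $\rho$. The AM–GM inequality gives $D>0$ for $\delta\ne0$. By Taylor expansion, $\Phi$ extends smoothly through zero and

$$\ell=\frac{2\delta}{\rho}+O(\delta^2),\qquad D=\frac{2\chi\delta^2}{\rho}+O(|\delta|^3),\qquad \Phi=\chi\delta+O(\delta^2).\tag{1}$$

We fix $\epsilon_1\in(0,1)$ such that $\rho/2\le A,B\le\theta$ and $|\Phi|\le1-\theta$ for $|\delta|\le\epsilon_1$. A subscript $k$ denotes evaluation at $\delta_k$. With $S_k:=\sum_{j<k}D_j$ and $Y_k:=\sum_{j<k}\ell_j$, we have

$$\prod_{j<k}A_j=\rho^ke^{-S_k-(1-\theta)Y_k},\qquad \prod_{j<k}B_j=\rho^ke^{-S_k+\theta Y_k}.\tag{2}$$

The first lemma shows that, while two modes stay balanced, extra progress must be paid for by variation.

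**Lemma 2.** Let $|\delta_j|\le\epsilon\le\epsilon_1$, and let $y_0,\dots,y_k$ lie in an interval of length $\omega$. Then

$$\sum_{j<k}\Phi_j(y_{j+1}-y_j)\le\frac\omega2(\chi+C\epsilon)(V_k+2\epsilon).\tag{3}$$

Suppose further that $y_j=\ln(u_j/s_j)$ for positive sequences with $s_{j+1}=A_js_je^{a_j}$ and $u_{j+1}=B_ju_je^{b_j}$. Then $W_j:=\theta\ln s_j+(1-\theta)\ln u_j$ satisfies

$$W_k-W_0\ge k\ln\rho-\frac\omega2(\chi+C\epsilon)(V_k+2\epsilon)+\sum_{j<k}\big[(\theta-\Phi_j)a_j+(1-\theta+\Phi_j)b_j\big].\tag{4}$$

*Proof.* Subtract the midpoint of the interval from each $y_j$ and sum by parts. The left side of (3) is then at most

$$\frac\omega2\Big(|\Phi_0|+|\Phi_{k-1}|+\sum_{j=1}^{k-1}|\Phi_j-\Phi_{j-1}|\Big).$$

This gives (3), because $\Phi(0)=0$ and $|\Phi'|\le\chi+C\epsilon$. For (4), sum

$$W_{j+1}-W_j=\ln\rho-D_j+\theta a_j+(1-\theta)b_j$$

and substitute $D_j=\Phi_j(y_{j+1}-y_j+a_j-b_j)$. ∎

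For general costs we need a substitute for the two eigencomponents. To a triple $(x,g,h)$, consisting of a point, a gradient and a function value, we associate

$$p:=\frac{Lx-g}{L-\mu},\qquad q:=\frac{g-\mu x}{L-\mu},\qquad N:=\langle p,q\rangle,$$

$$F:=\frac{h-\frac\mu2\|x\|^2}{L-\mu}-\frac12\|q\|^2,\qquad G:=N-F.$$

Then $x=p+q$ and $g=\mu p+Lq$, so a gradient step reads

$$p_{k+1}+q_{k+1}=A_kp_k-B_kq_k.\tag{5}$$

The next lemma is the interpolation theorem of Taylor et al. (2017) in these variables. We include its proof because we apply it to infinite families.

**Lemma 3.** A nonempty family of triples comes from some $f\in\mathcal F_{\mu,L}$ if and only if

$$\langle p_i,q_j\rangle\le F_i+G_j\qquad\text{for all }i,j.\tag{6}$$

*Proof.* Membership in $\mathcal F_{\mu,L}$ means that $\varphi:=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth. In that case (6) is a rearrangement of the standard inequality

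$$\varphi(x_i)\ge\varphi(x_j)+\langle q_j,x_i-x_j\rangle+\tfrac12\|q_i-q_j\|^2.$$

Conversely, under (6), the convex function $\Psi(p):=\sup_j(\langle p,q_j\rangle-G_j)$ satisfies $\Psi(p_i)=F_i$ and $q_i\in\partial\Psi(p_i)$. Its Moreau envelope $\varphi$ is convex and $1$-smooth, with $\nabla\varphi(x_i)=q_i$ and $\varphi(x_i)=F_i+\frac12\|q_i\|^2$. ∎

When $x^*=0$ and $f^*=0$, the inequalities (6) that involve the minimizer say exactly that $F_i,G_i\ge0$.

We can now give a condition under which the rate on quadratics holds on the whole class.

**Proposition 4.** For each $\omega\in(0,\ln\kappa)$ there is $\epsilon>0$ with the following property. If $|\delta_k|\le\epsilon$ for all $k$, and all $Y_k$ lie in an interval of length $\omega$, then on every $f\in\mathcal F_{\mu,L}$,

$$\|e_k\|\le C(\rho^*)^ke^{-S_k}\|e_0\|.$$

*Proof.* Assume $x^*=0$ and $f^*=0$. Put $M_k:=A_k\langle p_k,q_{k+1}\rangle+B_k\langle p_{k+1},q_k\rangle$. By (5), $p_{k+1}-A_kp_k=-(q_{k+1}+B_kq_k)$. Factoring differences of squares gives

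$$\|p_{k+1}\|^2-A_k^2\|p_k\|^2=-N_{k+1}-A_kB_kN_k-M_k,$$

$$\|q_{k+1}\|^2-B_k^2\|q_k\|^2=-N_{k+1}-A_kB_kN_k+M_k.$$

Define

$$P_k:=\prod_{j<k}A_j^{-2},\qquad r_k:=e^{2(\sup_iY_i-Y_k)}\in[1,e^{2\omega}],\qquad E_k:=P_k\big(\|p_k\|^2+r_k\|q_k\|^2\big).$$

Since $r_{k+1}=r_kA_k^2/B_k^2$, we obtain

$$E_{k+1}-E_k=P_{k+1}\big[(r_{k+1}-1)M_k-(r_{k+1}+1)(N_{k+1}+A_kB_kN_k)\big].$$

By (6) and $F,G\ge0$, we have $M_k\le m_k(N_k+N_{k+1})$, where $m_k:=\max\{A_k,B_k\}<1$. Insert this bound and sum over the steps. The last $N_k$ has a negative coefficient. Each intermediate $N_k$ has coefficient $-P_k\Lambda_k$, where

$$\Lambda_k:=1+m_{k-1}+\frac{m_k}{A_k^2}+\frac{B_k}{A_k}-r_k\Big(m_{k-1}-1+\frac{m_k}{B_k^2}-\frac{A_k}{B_k}\Big).\tag{7}$$

Now $\Lambda_k=\rho^{-1}(1-\rho)^2(\kappa^2-r_k)+O(\epsilon)$, which is positive for small $\epsilon$. Since every $N_k\ge0$, it follows that $E_k\le E_0+CN_0\le C\|e_0\|^2$. The claim follows from $\|e_k\|^2\le2E_k/P_k$ and (2). ∎

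## 4. Main Results

We start with quadratics, the setting of Wang et al. (2026), where very little variation is needed.

**Theorem 5.** For every $\eta>0$, the following holds for all sufficiently small $\epsilon>0$.

(i) Let $f$ be a quadratic whose Hessian has extreme eigenvalues $\mu$ and $L$, and let $e_0$ have nonzero components in both eigenspaces. If $|\delta_k|\le\epsilon$ for all $k$ and the Lyapunov rate is smaller than $\rho^*$, then
$$\liminf_{k\to\infty}\frac{V_k}{\ln k}\ge2\rho^*-\eta.$$

(ii) There is a schedule with $|\delta_k|=\epsilon$ and $\limsup_kV_k/\ln k\le2\rho^*+\eta$ whose Lyapunov rate is smaller than $\rho^*$, uniformly over the quadratics in $\mathcal F_{\mu,L}$.

*Proof.* In this proof, terms that are bounded or vanish as $k\to\infty$ may depend on the run.

For every $\lambda\in[\mu,L]$, the product $\prod_{j<k}|1-\alpha_j\lambda|$ is at most one of the products in (2). This is clear if all factors $1-\alpha_j\lambda$ have the same sign. Otherwise all factors are $O(\epsilon)$. Hence

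$$\ln\|e_k\|\le k\ln\rho-S_k+\max\{\theta Y_k,-(1-\theta)Y_k\}+O(1),\tag{8}$$

with equality up to $O(1)$ under the assumptions of (i).

Put $z_k:=Y_k/S_k$ and $I:=[-1/(1-\theta),1/\theta]$. The length of $I$ is $1/(\rho\chi)$. Direct computation gives

$$\Phi_k(z_{k+1}-z_k)=(1-\Phi_kz_k)\frac{D_k}{S_{k+1}}.$$

Suppose that $S_k$ grows linearly and that $z_k\in I$ for $k\ge k_0$. Then $D_k/S_{k+1}=\ln(S_{k+1}/S_k)+O(k^{-2})$, and therefore

$$\sum_{j=k_0}^{k-1}\Phi_j(z_{j+1}-z_j)=(1+O(\epsilon))\ln k+O(1).\tag{9}$$

**Necessity.** By (8), a rate smaller than $\rho$ forces linear growth of $S_k$ and forces $z_k\in I$ eventually. Combining (9) with (3) gives $V_k\ge(2\rho-C\epsilon)\ln k-O(1)$.

**Sufficiency.** Fix a small $t>0$. Start with $\delta_0=\epsilon$. Switch to $-\epsilon$ when $z_k\ge(1-t)/\theta$, and switch back when $z_k\le-(1-t)/(1-\theta)$.

Then $S_k$ grows linearly. Moreover, $z_{k+1}$ is a convex combination of $z_k$ and $1/\Phi_k$, with weight $D_k/S_{k+1}$, of order $1/k$, on the latter. For small $\epsilon$, the numbers $1/\Phi(\pm\epsilon)$ lie on opposite sides of $I$. So every run of equal stepsizes ends, and the overshoots beyond the thresholds tend to zero.

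Eventually the maximum in (8) is at most $(1-t/2)S_k$, so the rate is smaller than $\rho$. Each complete run adds $2\epsilon$ to the variation and at least $(1-t)(1-C\epsilon)\epsilon/\rho$ to the left side of (9). Thus $V_k\le2\rho(1+C\epsilon)(1-t)^{-1}\ln k+O(1)$. ∎

**Remark 6.** Without the window around $\alpha^*$, a schedule with $v=0$ attains the Chebyshev rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on quadratics. Concatenate Young's blocks of lengths $1,2,3,\dots$, each in increasing order. Then $V_k=O(\sqrt k)$, and an unfinished block amplifies the error by at most $e^{O(\sqrt k)}$. So Theorem 11 below has no analogue for quadratics.

Beyond quadratics, the gain is proportional to the variation, with constant

$$\gamma:=\frac{\chi\ln\kappa}{2}=\frac{\kappa\ln\kappa}{2(\kappa^2-1)}.$$

The reason is that a nonquadratic cost can transfer error between the two modes at a proportional loss. The cost we construct makes significant transfers only when the ratio of the modes leaves a band. This idea is borrowed from the no-trade band in portfolio selection with transaction costs (Taksar et al., 1988; Davis and Norman, 1990). We build the cost while the rule runs, as a resisting oracle (Nemirovski and Yudin, 1983).

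**Theorem 7.** For every $\eta>0$ there are $\epsilon_0,c_0>0$, depending on $\kappa$ and $\eta$, such that the following holds for $0<\epsilon\le\epsilon_0$.

(i) Every rule that always chooses $|\delta_k|\le\epsilon$ satisfies $\Gamma\le(\gamma+\eta)v+e^{-c_0/\epsilon}$.

(ii) There is a schedule with $|\delta_k|=\epsilon$ and $v=\Theta(\epsilon^2)$ that satisfies $\Gamma\ge(\gamma-\eta)v$.

*Proof.* We prove (ii) first. Fix $\omega$ slightly smaller than $\ln\kappa$. Use $\delta=\epsilon$ until $Y_k\ge\omega$, then $\delta=-\epsilon$ until $Y_k\le0$, and repeat. The $Y_k$ stay in an interval of length $\omega+O(\epsilon)$. Proposition 4 and (1) give

$$\Gamma\ge\frac{2\chi\epsilon^2}{\rho}(1-O(\epsilon)),\qquad v=\frac{4\epsilon^2}{\rho\omega}(1+O(\epsilon)).$$

The ratio of the right sides tends to $\chi\omega/2$, which proves (ii).

We prove (i) in four steps. Fix a small $t>0$. Constants may now depend on $t$, but not on $\epsilon$ or on the parameter $\tau$ introduced below.

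**Step 1: Parameters.** Let $J:=[-\frac32\ln\kappa-t,\,-\frac12\ln\kappa+t]$. Choose $X_+>1$ and $X_-<0$ such that

$$\kappa^{-2}e^{-2t}<\frac{X_+-1}{X_+}<\kappa^{-2},\qquad \frac{X_--1}{X_-}<e^{2t}.\tag{10}$$

Let $X(y)$ be continuous, equal to $X_+$ to the left of $J$, equal to $X_-$ to the right of $J$, and affine on $J$. Put $w(y):=e^{2y}/(1+e^{2y})$ and

$$\pi(y):=-\theta Xw-(1-\theta)(1-X)(1-w)=(1-\theta)\frac{X-1-\kappa Xe^{2y}}{1+e^{2y}}.$$

The function $\pi$ is bounded. By (10), it is bounded below by a positive constant outside $J$.

Set $M:=2/(\rho\min\{X_+-1,-X_-\})$ and

$$\sigma(y):=M\epsilon\exp\Big(-\frac\tau\epsilon\max\{t-\operatorname{dist}(y,J),0\}\Big).$$

Here $\tau>0$ is a small constant fixed in Step 3, and $\epsilon\le\tau$.

**Step 2: The trajectory.** Work in $\mathbb R^2$, announce $f^*=0$, and start at $x_0=(\kappa,1)$. Write $x_k=(s_k,(-1)^ku_k)$ and $y_k=\ln(u_k/s_k)$. Evaluate $X,w,\pi,\sigma$ at $y_k$, and set

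$$\phi_k:=\sigma_kX_kw_k,\qquad \psi_k:=\sigma_k(1-X_k)(1-w_k).$$

Answer the query $x_k$ with the triple determined by

$$p_k=\big((1-\phi_k)s_k,\,(-1)^k\psi_ku_k\big),\qquad q_k=\big(\phi_ks_k,\,(-1)^k(1-\psi_k)u_k\big),\qquad F_k=G_k=\frac{N_k}2.$$

By (5),

$$s_{k+1}=\big(A_k-(A_k+B_k)\phi_k\big)s_k,\qquad u_{k+1}=\big(B_k-(A_k+B_k)\psi_k\big)u_k.$$

Both sequences stay positive for small $\epsilon$. In the notation of Lemma 2,

$$a_k=-2\phi_k+O(\epsilon\sigma_k),\qquad b_k=-2\psi_k+O(\epsilon\sigma_k).\tag{11}$$

Consequently,

$$y_{k+1}-y_k=\ell_k+2\sigma_k(X_k+w_k-1)+O(\epsilon^2)=O(\epsilon).$$

If $\operatorname{dist}(y_k,J)\ge t$, the middle term points towards $J$ and has size at least $4\epsilon/\rho$. By (1), it dominates the other two. Hence all $y_k$ lie in an interval of length $\omega=\ln\kappa+4t+O(\epsilon)$.

**Step 3: The answers come from a function.** Put $\bar N_k:=\sigma_kw_ks_k^2=\sigma_k(1-w_k)u_k^2$. Then

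$$\langle p_i,q_j\rangle=(1-\phi_i)X_j\bar N_j\frac{s_i}{s_j}+(-1)^{i-j}(1-\psi_j)(1-X_i)\bar N_i\frac{u_j}{u_i}.$$

Taking $i=j$ gives $N_k=(1+O(\epsilon))\bar N_k>0$.

In one step, $\ln s_k$ and $\ln u_k$ change by $\ln\rho+O(\epsilon)$. The quantities $X_k$ and $\ln w_k$ change by $O(\epsilon)$, and $\ln\sigma_k$ changes by $O(\tau)$. So $\ln N_k$ changes by $2\ln\rho+O(\tau)$. For $n:=|i-j|\ge1$, it follows that

$$\frac{\langle p_i,q_j\rangle}{\sqrt{N_iN_j}}\le X_j+(-1)^n(1-X_j)+C\tau ne^{C\tau n}\le2X_+-1+C\tau ne^{C\tau n}.\tag{12}$$

By (10), $2X_+-1<(\kappa^2+1)/(\kappa^2-1)=\cosh(\ln\rho)$. Choose $b\in(0,\ln(1/\rho))$ with $2X_+-1<\cosh b$. For small $\tau$,

$$\frac{F_i+G_j}{\sqrt{N_iN_j}}=\cosh\Big(\frac12\ln\frac{N_i}{N_j}\Big)\ge\cosh(nb).$$

The right side of (12), divided by $\cosh(nb)$, is at most

$$\frac{2X_+-1}{\cosh b}+2C\tau\sup_{n\ge1}ne^{(C\tau-b)n}.$$

Fix $\tau$ so that this is smaller than one. Then (6) holds, also after adding the triple $(0,0,0)$.

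The argument applies to every finite initial segment. By induction, each history is admissible and the rule keeps choosing $|\delta_k|\le\epsilon$. Lemma 3 then gives one $f\in\mathcal F_{\mu,L}$, with $x^*=0$ and $f^*=0$, that produces the whole run.

**Step 4: The rate.** By (11), the $j$th summand in (4) equals $\sigma_j(2\pi_j+O(\epsilon))$. For small $\epsilon$, it is nonnegative if $y_j\notin J$, and it is at least $-e^{-\tau t/\epsilon}$ if $y_j\in J$. Since $\ln\|x_k\|\ge W_k$, Lemma 2 gives

$$\Gamma\le\frac12(\ln\kappa+4t+C\epsilon)(\chi+C\epsilon)\,v+e^{-\tau t/\epsilon}.$$

Choosing first $t$ and then $\epsilon_0$ small proves (i). ∎

The exponential term is negligible against $v=\Theta(\epsilon^2)$, so neither part of Theorem 7 holds with a better constant than $\gamma$. For the same reason, the threshold $\ln\kappa$ in Proposition 4 cannot be increased.

We now allow arbitrary positive stepsizes. Let $\theta':=(1+\theta)/2$, so that $\rho<\theta<\theta'<1$. We cover the stepsizes by four overlapping zones:

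- *short:* $\delta\le-\epsilon_1/2$;
- *central:* $|\delta|\le\epsilon_1$;
- *long:* $\delta\ge\epsilon_1/2$ and $\alpha\mu\le1+\theta'$;
- *huge:* $\alpha\mu\ge1+\theta$.

Split a run into *epochs*, starting a new one whenever $\delta_k$ differs by more than $\zeta$ from its first value in the current epoch. For a small constant $\zeta>0$, each epoch lies in a single zone. The first $k$ steps contain at most $1+V_k/\zeta$ epochs.

**Proposition 8.** There are $C,\nu_0>0$ such that, for every rule and every $\nu\in(0,\nu_0]$, some $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ and some $x_0$ give

$$\ln\frac{\|e_k\|}{\|e_0\|}\ge k(\ln\rho^*-C\nu)-C(1+V_k)\ln\frac1\nu\qquad\text{for all }k.$$

*Proof.* We use a nearly quadratic function whose minimizer retreats slightly whenever the iterate comes close.

Let $K(z,d):=\{x:|x-z|\le d\}$. Fix a smooth cutoff $\beta$ that equals one on $K(0,\theta')$ and is supported in the interior of $K(0,1)$. Put

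$$H:=\operatorname{diag}(\mu+C_0\nu L,\ L-C_0\nu L),\qquad Q_z(x):=\tfrac12(x-z)^\top H(x-z).$$

The difference $Q_{z'}-Q_z$ is affine. So we can choose $C_0$, depending only on $\beta$, such that the correction

$$\beta\Big(\frac{x-z}{d}\Big)\big(Q_{z'}(x)-Q_z(x)\big)\tag{13}$$

has Hessian of norm at most $C_0\nu L$ whenever $|z'-z|=\nu d$.

**Construction.** After answering $x_k$, we keep a smooth function $f$, a center $z_k$ and a radius $d_k$ with three properties:

1. $f$ agrees with all previous answers, and $\|\nabla^2f-H\|\le C_0\nu L$ everywhere.
2. $f=Q_{z_k}$ on $K(z_k,d_k)$.
3. No iterate so far lies in the interior of $K(z_k,d_k)$.

In particular, $f\in\mathcal F_{\mu,L}$ and $f^*=0$. Start with $f=Q_0$, $z_0=0$, $x_0=(1,1)$ and $d_0=1$.

Call $x_{k+1}$ a *hit* if $|x_{k+1}-z_k|\le\theta d_k$. At a hit, obtain $z_{k+1}$ by moving each coordinate of $z_k$ by $\nu d_k$ away from the corresponding coordinate of $x_{k+1}$. Then add (13) to $f$, with $(z,z',d)=(z_k,z_{k+1},d_k)$. Without a hit, keep $f$ and the center. In both cases, answer with the resulting $f$ and set

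$$d_{k+1}:=\min\{d_k,|x_{k+1}-z_{k+1}|\}.$$

The three properties persist if $\theta+2\nu\le\theta'$.

Each hit multiplies the radius by at most $\theta'$. Hence the functions converge, together with their gradients, to a member of $\mathcal F_{\mu,L}$ that agrees with every answer and has optimal value zero. Its minimizer satisfies $|x^*-z_k|\le\nu d_k/(1-\theta')\le d_k/2$ for small $\nu$. Thus $\|e_k\|\ge d_k/2$ and $\|e_0\|\le3$.

**Estimate within an epoch.** Suppose that the steps leading from $x_i$ to $x_j$ belong to one epoch and have variation $V$. It suffices to prove

$$\ln\frac{d_j}{d_i}\ge(j-i)(\ln\rho-C\nu)-C(1+V)\ln\frac1\nu\tag{14}$$

and then sum over the epochs.

Before the first hit, $d_{k+1}\ge\theta d_k\ge\rho d_k$. So assume that there is a first hit $x_m$, with $i<m\le j$. Let $s_k,u_k$ be the absolute values of the two coordinates of $x_k-z_k$. Then

$$s_m,u_m\ge\nu d_{m-1},\qquad d_j=\min_{m\le k\le j}\max\{s_k,u_k\}.\tag{15}$$

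Write $\tilde A_k:=|1-\alpha_kH_{11}|$ and $\tilde B_k:=|1-\alpha_kH_{22}|$. Call $x_k$ *inside* if it belongs to $K(z_k,d_k)$. Every hit is inside. If $x_k$ is inside, then

$$s_{k+1}=\tilde A_ks_k+\iota_k,\qquad u_{k+1}=\tilde B_ku_k+\iota_k,\tag{16}$$

where $\iota_k=\nu d_k$ if $x_{k+1}$ is a hit and $\iota_k=0$ otherwise. For any $x_k$, property 1 gives (16) up to errors of size $C\nu\alpha_kL\max\{s_k,u_k\}$. We now treat the four zones, for $m\le k<j$ and small $\nu$.

**Case short.** Here $\rho\le\tilde A_k\le1$ and $\tilde B_k\le1$. All iterates remain inside, and $s_{k+1}\ge\rho s_k$.

**Case long.** Here $\tilde A_k\le1$ and $\alpha_kL\le C$. Also $\tilde B_k\ge\max\{\tilde A_k,\rho\}+c$, because $B_k-\rho\ge\epsilon_1/2$ and $B_k-|A_k|=\min\{2\delta_k,\alpha_k(L-\mu)\}$. As long as $u_k<s_k$, the iterates remain inside, so $u_{k+1}\ge\rho u_k$. Once $u_k\ge s_k$, the approximate form of (16) gives $u_{k+1}\ge\max\{s_{k+1},\rho u_k\}$. Thus $u_{k+1}\ge\rho u_k$ throughout.

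**Case huge.** The approximate form of (16) shows that each step multiplies $\max\{s_k,u_k\}$ by at least $\alpha_k\mu(1-C\nu)-1\ge\rho$.

In these three cases, (15) gives $d_j\ge\nu\rho^{j-i}d_i$, which implies (14).

**Case central.** Here $\tilde A_k,\tilde B_k\le\theta$, so every iterate from $x_m$ on is a hit. Therefore $\nu d_{k-1}\le s_k,u_k\le d_{k-1}$, and $|\ln(u_k/s_k)|\le\ln(1/\nu)$. Apply Lemma 2 with $\omega=2\ln(1/\nu)$. By (16), $a_k,b_k\ge-C\nu$, and their weights in (4) are nonnegative and sum to one. Since $d_j\ge e^{W_j}$ and $e^{W_m}\ge\nu d_{m-1}$, we obtain (14). ∎

When the stepsizes are known in advance, the logarithm disappears. The proof uses piecewise quadratic functions of one variable, as do the worst-case examples of Drori and Teboulle (2014) and Altschuler (2018).

**Proposition 9.** Every schedule satisfies $R_k\ge(\rho^*)^ke^{-C(1+V_k)}$ for all $k$.

*Proof.* Fix $k$. We assign a curvature $\lambda_j\in[\mu,L]$ to each step $j<k$:

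- In short and huge epochs, take $\lambda_j=\mu$.
- In a long epoch with first stepsize $\alpha_i$, take $\lambda_j=\min\{L,(1+\theta')/\alpha_i\}$.
- In central epochs, take $\lambda_j\in\{\mu,L\}$, as specified below.

Set $t_j:=\rho$ in huge epochs and $t_j:=|1-\alpha_j\lambda_j|$ elsewhere. If $\zeta$ is small enough, then $0<t_j<1$ always, $t_j\ge\rho$ outside central epochs, and $\alpha_jL\le C_1(1-t_j)$ outside huge epochs. Here $C_1$ depends only on $\kappa$. A *segment* is a maximal block of an epoch on which $\lambda_j$ is constant.

We build $f'$ on $\mathbb R$ and the trajectory backwards. Start with $x_k=1$ and $f'(x)=\mu x$ on $[-1,1]$. Suppose that $f'$ is fixed on an interval $[-d,d]$ containing all iterates after a given segment. Extend $f'$ continuously with the slope $\lambda$ of that segment, so that $|f'(x)-\lambda x|\le Ld$ everywhere.

Each map $x\mapsto x-\alpha_jf'(x)$ in the segment is onto, so we can choose successive preimages. They satisfy

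$$|x_j|+C_1d\le\frac{|x_{j+1}|+C_1d}{t_j}.$$

Outside huge epochs, this follows from $t_j|x_j|\le|x_{j+1}|+\alpha_jLd$. In huge epochs, it follows from $|x_{j+1}|\ge\rho|x_j|$.

Put $C_2:=1+C_1$. Replace $d$ by $C_2d/\prod t_j$, with the product taken over the segment, fix $f'$ on the new interval, and continue. If there are $n$ segments, we obtain $f\in\mathcal F_{\mu,L}$ with minimizer zero and

$$\frac{|x_k|}{|x_0|}\ge C_2^{-n}\prod_{j<k}t_j.\tag{17}$$

In a central epoch, choose the $\lambda_j$ to maximize $\prod t_j$ with a penalty factor $C_2^{-1}$ for each change of curvature. The maximum is the final value of $\max\{s_j,u_j\}$ in the recursion

$$s_{j+1}=\max\{A_js_j,\,B_ju_j/C_2\},\qquad u_{j+1}=\max\{B_ju_j,\,A_js_j/C_2\},$$

started at $(1,1)$. Here $|\ln(u_j/s_j)|\le\ln C_2$ and $a_j,b_j\ge0$. By Lemma 2, the maximum is at least $\rho^me^{-C(1+V)}$ for an epoch of length $m$ and variation $V$. Multiplying over the epochs in (17) proves the claim. ∎

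Feedback does gain the logarithm. An iteration at which $\alpha^*$ performs almost as badly as possible reveals that two special steps will be very effective.

**Proposition 10.** For every sufficiently small $\bar v>0$, there is a rule with $v\le\bar v$ and $\Gamma\ge\bar v\ln(1/\bar v)/(9\kappa)$.

*Proof.* Let $n:=\lceil\kappa/\bar v\rceil$ and $\Delta_k:=f(x_k)-f^*$. The rule works in rounds, each containing $n$ steps of size $\alpha^*$. Call such a step *slow* if $\Delta_{k+1}\ge\rho^2(1-n^{-1/2})\Delta_k$. After the first slow step of a round, if there is one, insert the two stepsizes $1/L$ and $1/\mu$.

An insertion adds $2(1/\mu-1/L)/\alpha^*=\kappa-1/\kappa$ to the variation. Hence $v\le\bar v$.

For the analysis, normalize $x^*=0$, $f^*=0$ and $L-\mu=1$. Then $2\mu=(1-\rho)/\rho$ and $\Delta_k=\frac\mu2\|x_k\|^2+F_k+\frac12\|q_k\|^2$. For a step of size $\alpha^*$, put

$$r:=p_{k+1}-\rho p_k=-(q_{k+1}+\rho q_k).$$

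Using $\|x_{k+1}\|^2=\rho^2(\|x_k\|^2-4N_k)$ and $\rho^2\|q_k\|^2=\|q_{k+1}+r\|^2$, we find

$$\rho^2\Delta_k-\Delta_{k+1}=\rho\big(F_k+G_{k+1}-\langle p_k,q_{k+1}\rangle\big)+(1-\rho)(\rho G_k+G_{k+1})+\tfrac12\|r\|^2.$$

By (6), the right side is at least $\frac12\|r\|^2$. This is the known contraction $\Delta_{k+1}\le\rho^2\Delta_k$ (de Klerk et al., 2017), with its residual retained.

At a slow step, $\|r\|^2\le2n^{-1/2}\Delta_k$. Therefore

$$F_{k+1}\le N_{k+1}=-\rho^2N_k-\rho\langle r,x_k\rangle-\|r\|^2\le\|r\|\,\|x_k\|\le Cn^{-1/4}\Delta_k.$$

By (5), the inserted steps give $x_{k+2}=(1-1/\kappa)p_{k+1}$ and $x_{k+3}=-(\kappa-1)q_{k+2}$. The function $\varphi$ from Lemma 3 is convex and $1$-smooth, with minimum $\varphi(0)=0$. Hence

$$\tfrac12\|q_{k+2}\|^2\le\varphi(x_{k+2})\le\varphi(p_{k+1})\le\varphi(x_{k+1})-\tfrac12\|q_{k+1}\|^2=F_{k+1}.$$

It follows that $\Delta_{k+3}\le Cn^{-1/4}\Delta_k$.

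A round without a slow step multiplies $\Delta$ by at most $\rho^{2n}e^{-\sqrt n}$. So every round, of length $m\le n+2$, multiplies $\Delta$ by at most $C\rho^{2m}n^{-1/4}$. Since $\Delta_k$ is comparable to $\|e_k\|^2$, we get $\Gamma\ge(\frac14\ln n-C)/(2n+4)$ for large $n$. This proves the claim. ∎

We can now state the trade-off for unrestricted stepsizes.

**Theorem 11.** Fix $\kappa>1$. Let $\Gamma_{\rm rule}(\bar v)$ and $\Gamma_{\rm sch}(\bar v)$ be the suprema of $\Gamma$ over the rules and the schedules of Section 2, respectively, that have $v\le\bar v$. Then $\Gamma_{\rm rule}(0)=\Gamma_{\rm sch}(0)=0$, and as $\bar v\to0$,

$$\Gamma_{\rm rule}(\bar v)=\Theta\Big(\bar v\ln\frac1{\bar v}\Big),\qquad \Gamma_{\rm sch}(\bar v)=\Theta(\bar v).$$

*Proof.* Proposition 8 gives $\Gamma\le C\nu+C\bar v\ln(1/\nu)$ for every rule with $v\le\bar v$. For $\bar v=0$, let $\nu\to0$ and recall that $\alpha^*$ attains $\Gamma=0$. For small $\bar v>0$, take $\nu=\bar v$; Proposition 10 gives the matching bound. For schedules, combine Proposition 9 with Theorem 7(ii), taking $\eta=\gamma/2$ and $\epsilon=c\sqrt{\bar v}$. ∎

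**Remark 12.** For a fixed horizon, the function in Proposition 8 can be taken infinitely differentiable, with Hessian everywhere within $C_0\nu L$ of a constant matrix. So slight departures from a quadratic already cause the obstruction. The single function that serves all horizons need not be twice differentiable at its minimizer. We make no claim about the asymptotic rate on a fixed twice differentiable cost.

## 5. Numerical Example

We evaluate the formulas for $\mu=1$ and $L=9$, the main test case of Wang et al. (2026). No simulation is involved. Here $\alpha^*=0.2$ and $\rho^*=0.8$. The threshold in Theorem 5 is $1.6\ln k$, and the constant in Theorem 7 is $\gamma=9\ln9/160\approx0.124$.

Consider the schedule that alternates 13 steps of size $5/26$ with 13 steps of size $5/24$. The pairs $(A_k,B_k)$ are $(21/26,19/26)$ and $(19/24,21/24)$. In the proof of Proposition 4 we then have $r_k\le(21/19)^{26}<13.5$. Evaluating (7) on the four possible pairs of consecutive stepsizes gives

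$$\Lambda_k\ge3.9-0.283\,r_k>0.$$

That proof therefore applies. The worst-case rate on $\mathcal F_{1,9}$ is exactly $\sqrt{399/624}\approx0.79964$, and it is attained by $f(x)=x^2/2$.

This schedule has $\Gamma\approx4.51\cdot10^{-4}$ and $v\approx6.16\cdot10^{-3}$. The ratio $\Gamma/v\approx0.073$ is about 59% of $\gamma$, in line with the fact that $Y_k$ sweeps an interval of length about $0.59\ln\kappa$.

## 6. Conclusion

We have determined, for a fixed condition number and small variation, how much stepsize oscillation is needed to beat the optimal constant stepsize. On quadratics, a logarithmic total variation suffices. On smooth strongly convex functions, a deterministic rule needs a positive mean variation $v$. The best gain is of order $v$ for schedules and of order $v\ln(1/v)$ with feedback. Near $\alpha^*$, we have found the limiting constants for both classes of costs.

The rule that gains the logarithm uses the optimal value, and we do not know whether this is necessary. Randomized rules and the sharp dependence on $\kappa$ in Theorem 11 also remain open.
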